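\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\RLT}{RLT}

\title{Finite relaxation hierarchies without denominators for concavo-convex and disjoint bilinear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tawarmalani convexified concavo-convex programs over a polytope in $\R^n$ with $m$ inequalities in $m$ steps, using rational functions of degree at most $(3^{m-n}+1)/2$. We give a hierarchy for the same class that reaches the convex envelope using square-free products of at most $m-n$ constraints and no denominators. It adds to the reformulation-linearization technique (RLT) equations that generalize $x_i(1-x_i)=0$. For disjoint bilinear programs we then determine when the unmodified RLT terminates with the convex hull. This happens exactly when a linear condition on triples of faces holds. The condition holds for all constraint matrices and almost all right-hand sides, and fails for a trapezoid paired with a pyramid. Whenever RLT terminates, it does so by level $\kappa L^{O(1)}$, where $L$ is the encoding length and $\kappa$ is the largest ratio of two nonzero vertex slacks of a constraint. Level $\Omega(\kappa)$ is needed already for two trapezoids.
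\end{abstract}

\section{Introduction}

We study convex relaxations of the concavo-convex program (CXP)
\[
(\mathrm D)\qquad \min\{f(x,y)\mid x\in P,\ y\in C\}.
\]
Here $P=\{x\in\R^n\mid a_i(x)\ge0,\ i=1,\dots,m\}$ is a nonempty polytope given by affine functions $a_i$, with $n\ge1$, and $C\subseteq\R^{n_y}$ is nonempty, compact and convex. The function $f:\R^n\times\R^{n_y}\to\R$ is continuous, concave in $x$ and convex in $y$. Concave minimization is the case where $C$ is a point. The disjoint bilinear program
\[
(\mathrm{DBP})\qquad \min\{f(x,y)\mid x\in P,\ y\in Q\}
\]
is the case where $C$ is a polytope $Q=\{y\mid b_j(y)\ge0,\ j=1,\dots,m_y\}$ and $f$ is \emph{bi-affine}, that is, affine in each argument.

The reformulation-linearization technique (RLT) multiplies constraints and linearizes the products \cite{SA,SAl}. It gives the convex hull of a 0-1 program in finitely many steps. For DBP it converges asymptotically by Handelman's theorem \cite{H88}, and Tawarmalani \cite{T} points out that finite termination with the convex hull is not known. He obtains a finite hierarchy for all of CXP by multiplying instead with rational barycentric coordinates, which he computes by double description. His hierarchy is exact at level $m$ \cite[Theorem 1]{T}, and the numerators have degree at most $(3^{m-n}+1)/2$ \cite[Proposition 8]{T}. For a nonnegative bi-affine $f$ it yields an identity
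\begin{equation}\label{eq:T}
z(x)f(x,y)=q(x,y),
\end{equation}
where $z$ and $q$ are nonnegative combinations of constraint products \cite[Theorem 4]{T}.

The limits of barycentric coordinates are well understood. On an $n$-polytope with $m$ facets, the Wachspress coordinates have numerators of degree $m-n$, which is the least possible over a common denominator \cite{W96,W03,BW}. Polynomial coordinates exist only on products of simplices, by a theorem of Baumbach and Winter \cite{BW}. Aubrun, M\"uller-Hermes and Pl\'avala \cite{AMP} had proved a closely related result for tensor products of cones. In our terms, the one-sided RLT, whose products contain a single constraint on $y$, terminates for every $C$ only when $P$ is a product of simplices.

Less is known when both sets of constraints are multiplied freely. The products $a_ib_j$ alone give the convex hull exactly when $P$ or $Q$ is a simplex \cite{ALPP}. Burgdorf, Scheiderer and Schweighofer \cite[Theorem 7.8]{BSS} give certificates for polynomials whose zeros form one face. Kellner \cite{K} proves that the sum-of-squares hierarchy is finite for a DBP with finitely many optimal solutions. The last two results do not give the convex hull, whose facet inequalities are typically tight on many faces of positive dimension.

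In this paper we remove the denominators in two ways. First, for every CXP, RLT with explicit additional equations gives the convex envelope at degree $m-n$. Second, we characterize the pairs $(P,Q)$ for which RLT needs no modification, and we bound the level at which it terminates. For these pairs, which include almost all data, one can take $z=1$ in \eqref{eq:T}, provided that the products in $q$ may contain several constraints of $Q$.

\paragraph{Notation:} We write $[m]=\{1,\dots,m\}$, $a_0=b_0=x_0=1$ and $a^S=\prod_{i\in S}a_i$. Faces are nonempty unless stated otherwise. For a face or point $F$ of $P$, $T(F)\subseteq[m]$ indexes the constraints that vanish on $F$. The support of a vertex $v$ is $S_v=[m]\setminus T(v)$. The same symbols are used for $Q$. A \emph{product of simplices} is a polytope affinely equivalent to a Cartesian product of simplices.

\section{A Roadmap}

\paragraph{Polynomial coordinates on the vertices:} The convex envelope of $f$ is generated by points $(v,y)$ with $v$ a vertex of $P$. A product of constraints that vanishes at all vertices may therefore be set to zero. Section~\ref{sec:prelim} shows that, modulo easily recognized products of this kind, every polytope has polynomial barycentric coordinates. This gives the hierarchy for CXP in Theorem~\ref{thm:cxp}.

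\paragraph{Termination of RLT:} Theorem~\ref{thm:rlt} in Section~\ref{sec:rlt} states the characterization and the level bound. The obstructions to termination occur at points where affine hulls of faces meet. These points need not be feasible.

\paragraph{Constructing certificates:} Section~\ref{sec:signed} writes a nonnegative bi-affine $f$ as a combination, with arbitrary signs, of products that vanish wherever $f$ does. Section~\ref{sec:walk} makes the coefficients nonnegative. It uses a random walk on the vertices whose transition probabilities are affine in $x$. Theorem~\ref{thm:lower} shows that the resulting dependence on $\kappa$ is optimal up to logarithmic factors.

\section{Preliminaries: Constraint Products and Basic Solutions}\label{sec:prelim}

In this section and the next, $P$ may be lower-dimensional and its description may be redundant. For $S\subseteq[m]$ consider the system
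\begin{equation}\label{eq:sys}
a_i(x)=0\qquad(i\in[m]\setminus S).
\end{equation}

\begin{definition}
The set $S$ is \emph{basic} if \eqref{eq:sys} has exactly one solution $u_S$. It is \emph{null} if the coefficient matrix of \eqref{eq:sys} has rank less than $n$, or if $S$ is basic and $a_i(u_S)\le0$ for some $i\in S$.
\end{definition}

Both properties are tested by Gaussian elimination. Basic sets have at most $m-n$ elements, and the basic sets that are not null are the supports of vertices. If $a^S(v)>0$ at a vertex $v$, then \eqref{eq:sys} includes all equations indexed by $T(v)$. It then has rank $n$, and its only possible solution is $v$. Hence $a^S$ vanishes at every vertex if $S$ is null, and $a^{S_v}$ vanishes at every vertex other than $v$.

The next lemma belongs to the theory of interpolation on hyperplane arrangements \cite{CY,BDR}. We include its short proof.

\begin{lemma}\label{lem:basic}
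Every affine function $p$ is a linear combination of products $a^S$ with $S$ basic. In particular, with $\lambda_v=a^{S_v}/a^{S_v}(v)$, there are real numbers $c_S$ such that
\begin{equation}\label{eq:interp}
p=\sum_{v\text{ vertex}}p(v)\lambda_v+\sum_{S\text{ basic and null}}c_S\,a^S .
\end{equation}
\end{lemma}

\begin{proof}
Call $S$ admissible if the coefficient matrix of \eqref{eq:sys} has rank $n$. Since $P$ has no recession direction, the empty set and all singletons are admissible. Their products span the affine functions.

If $S$ is admissible but not basic, then \eqref{eq:sys} is inconsistent, so $1=\sum_{i\in[m]\setminus S}c_ia_i$ for some $c_i$. Thus $a^S=\sum_i c_ia^{S\cup\{i\}}$. If $c_i\ne0$, the linear part of $a_i$ is spanned by those of the other equations in \eqref{eq:sys}, so $S\cup\{i\}$ is admissible. After at most $m-n$ rounds only basic sets remain. Evaluating at a vertex $v$ identifies the coefficient of $\lambda_v$.
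\end{proof}

\section{A polynomial hierarchy for concavo-convex programs}

We treat the concave dependence on $x$ through affine majorants, a standard use of conjugacy (see, for example, \cite{SBBH}). Let
\[
\cC=\bigl\{(t,y,\eta)\in\R_+\times\R^{n_y}\times\R^{n+1}\bigm| y\in tC,\ \ \eta^\intercal(1;u)\ge t f(u,y/t)\ \ \forall u\in\R^n\bigr\},
\]
where $0C=\{0\}$ and $tf(u,y/t)=0$ for $t=0$. This is a convex cone that does not depend on $P$.

The variable at level $k\ge1$ is a linear map $\cL=(\cL^t,\cL^y,\cL^\eta)$ from the polynomials in $x$ of degree at most $k$ to $\R\times\R^{n_y}\times\R^{n+1}$. The value $\cL(p)$ linearizes $p(x)\,(1,y,\eta)$. For $(\bar x,\bar y)\in P\times C$ define the convex program
\begin{equation}\label{eq:hier}
\begin{aligned}
\varphi_k(\bar x,\bar y)=\inf\quad&\textstyle\sum_{j=0}^n\cL^\eta_j(x_j)\\
\text{s.t.}\quad&\cL(a^S)\in\cC&&|S|\le k,\\
&\cL(a^S)=0&&|S|\le k,\ S\text{ null},\\
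&\cL^t(1)=1,\quad\cL^t(x)=\bar x,\quad\cL^y(1)=\bar y .
\end{aligned}
\end{equation}
It has $\sum_{j\le k}\binom mj$ conic constraints and is written directly from the inequalities of $P$.

\begin{theorem}\label{thm:cxp}
Let $\check f$ be the convex envelope of $f$ over $P\times C$. Then $\varphi_1\le\dots\le\varphi_{m-n}=\check f$. In particular, the minimum of $\varphi_{m-n}$ is the optimal value of $(\mathrm D)$.
\end{theorem}

\begin{proof}
Restricting $\cL$ to lower degree gives monotonicity.

The value $\check f(\bar x,\bar y)$ is the infimum of $\sum_s\theta_sf(x^s,y^s)$ over all ways to write $(\bar x,\bar y)=\sum_s\theta_s(x^s,y^s)$ as a convex combination of points of $P\times C$. By concavity we may take each $x^s$ to be a vertex. A supergradient gives $\eta^s$ with $(\eta^s)^\intercal(1;u)\ge f(u,y^s)$ for all $u$, with equality at $u=x^s$. The map $\cL(p)=\sum_s\theta_sp(x^s)(1,y^s,\eta^s)$ is feasible, because null products vanish at vertices. Its objective value is $\sum_s\theta_sf(x^s,y^s)$. Hence $\varphi_k\le\check f$.

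Now let $\cL$ be feasible at level $m-n$, and put $(t_v,y_v,\eta_v)=\cL(\lambda_v)\in\cC$. By \eqref{eq:interp}, $\cL(p)=\sum_vp(v)(t_v,y_v,\eta_v)$ for every affine $p$. Thus $\sum_vt_v=1$, $\sum_vt_vv=\bar x$ and $\sum_vy_v=\bar y$, with $y_v=0$ when $t_v=0$. The objective value is
\[
\sum_v\eta_v^\intercal(1;v)\ \ge\sum_{v:\,t_v>0}t_vf(v,y_v/t_v)\ \ge\ \check f(\bar x,\bar y).\qedhere
\]
\end{proof}

\begin{remark}
For $P=[0,1]^n$ the products $x_i(1-x_i)$ are null, so the added equations extend those of RLT for 0-1 programs.

Level $k$ of the hierarchy in \cite[Theorem 1]{T} convexifies $f$ over the polytope defined by the first $k$ inequalities. Applying Theorem~\ref{thm:cxp} to that polytope reproduces this level with polynomials of degree $k-n$. Since $n$ of the iterations in \cite{T} only remove lineality, the gain lies in the degree and in the absence of denominators, rather than in the number of levels. We make no level-by-level comparison with the strengthened hierarchy in \cite{T}.
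\end{remark}

The level cannot be lowered in general. This follows from Warren's divisibility argument \cite{W03}, given in the Appendix.

\begin{proposition}\label{prop:sharp}
For all $m>n\ge2$ there is a DBP with $\varphi_k\ne\check f$ for $1\le k<m-n$.
\end{proposition}

\section{Termination of RLT for disjoint bilinear programs}\label{sec:rlt}

From now on, $P$ and $Q$ are full-dimensional, $n,n_y\ge1$, and the inequalities define distinct facets. Each is scaled to have maximum $1$ on its polytope. By Farkas' lemma, passing to the affine hulls and deleting redundant inequalities does not change RLT. Put $M=m+m_y$. Let $1/\kappa$ be the least positive value that a constraint of $P$ or $Q$ takes at a vertex.

A \emph{product factor} is a product of functions $a_i(x)$ and $b_j(y)$, with repetitions and the empty product allowed. Let $H_k$ be the convex cone generated by the product factors of degree at most $k$. For $k\ge2$, the level-$k$ relaxation $\RLT^k$ consists of the points $(\ell(x),\ell(y),\ell(xy^\intercal))$, where $\ell$ is a linear functional on the polynomials of degree at most $k$ with $\ell(1)=1$ and $\ell\ge0$ on $H_k$. It contains the full-dimensional polytope
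\[
\cB=\conv\{(x,y,xy^\intercal)\mid x\in P,\ y\in Q\}.
\]
We say that RLT \emph{terminates} if $\RLT^k=\cB$ for some $k$.

Let $\cN$ be the cone of bi-affine functions that are nonnegative on $P\times Q$. It is generated by the finitely many facet inequalities of $\cB$. By linear programming duality,
\begin{equation}\label{eq:dual}
\RLT^k=\cB\iff\cN\subseteq H_k .
\end{equation}
If $f\in\cN$ vanishes at a point of $P\times Q$, then it vanishes on the smallest face $F\times G$ containing that point, as one sees by varying $x$ and then $y$. It therefore vanishes on $\aff F\times\aff G$.

Call a family of faces \emph{concurrent} if their affine hulls have a common point. A \emph{bilinear factor} is a product $a_ib_j$ with $0\le i\le m$ and $0\le j\le m_y$.

\begin{definition}
The pair $(P,Q)$ satisfies the \emph{three-face condition} if the following holds for any three concurrent faces of $P\times Q$, not necessarily distinct. Every $f\in\cN$ that vanishes on the three faces is a linear combination, with arbitrary signs, of bilinear factors that each vanish on the three faces.
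\end{definition}

The condition can be checked with finitely many linear programs. It is usually decided by one invariant of each polytope.

\begin{definition}
The \emph{degeneracy index} $\iota(P)$ is the least $s$ for which there are concurrent faces $F_1,\dots,F_s$ of $P$ such that the functions $a_i$, $i\in T(F_1)\cup\dots\cup T(F_s)$, are linearly dependent. If there is no such $s$, then $\iota(P)=\infty$.
\end{definition}

Thus $\iota(P)\ge2$ exactly when $P$ is simple. Also, $\iota(P)=\infty$ exactly when every basic solution, feasible or not, is nondegenerate. This holds for every polygon. For a fixed constraint matrix it holds for all right-hand sides outside finitely many hyperplanes.

\begin{theorem}\label{thm:rlt}\leavevmode
\begin{enumerate}
\item[(a)] RLT terminates if and only if $(P,Q)$ satisfies the three-face condition.
\item[(b)] If RLT terminates and the data are rational with encoding length $L$, then $\RLT^k=\cB$ for some $k\le\kappa L^{O(1)}$.
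\item[(c)] RLT terminates if $P$ or $Q$ is a product of simplices. If neither is, order them so that $\iota(P)\ge\iota(Q)$. Then RLT does not terminate when $\iota(Q)\le2$, and it terminates when $\iota(Q)\ge3$ and $\iota(P)\ge4$.
\end{enumerate}
\end{theorem}

Part (c) covers all pairs except those with $\iota(P)=\iota(Q)=3$, for which one must use (a). In particular, RLT terminates whenever all basic solutions are nondegenerate. We first prove the negative statements. The proof is completed in Section~\ref{sec:walk}.

\begin{lemma}\label{lem:nec}
If RLT terminates, then the three-face condition holds.
\end{lemma}

\begin{proof}
Let $f\in\cN$ vanish on three faces whose affine hulls contain $(x^*,y^*)$. By \eqref{eq:dual}, $f$ is a positive combination of product factors $g$, and each of them vanishes on the three faces. Evaluating at a relative interior point shows that, for each face, some linear factor of $g$ vanishes on it, and hence at $(x^*,y^*)$. Let $g'$ be the product of all linear factors of $g$ that vanish at $(x^*,y^*)$. Then $g'$ vanishes on the three faces, and it is homogeneous in $x-x^*$ and in $y-y^*$.

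Expand about $(x^*,y^*)$ and keep the terms of degree at most one in each of $x-x^*$ and $y-y^*$. This leaves $f$ unchanged. It annihilates $g$ unless $g'$ is $a_ib_j$, $a_i$ or $b_j$ with $i,j\ge1$. In these cases it leaves $g'$ times, respectively, a constant, an affine function of $y$, or an affine function of $x$. Each of these is a combination of bilinear factors that vanish on the three faces.
\end{proof}

We use the following result of \cite[Theorem 3]{AMP}: a polytope is a product of simplices if and only if $\aff\bigcap_iF_i=\bigcap_i\aff F_i$ for every family of its faces, where $\aff\emptyset=\emptyset$. By induction, if this fails for some family, then it fails for two faces. We also need a counterpart for unions, which is proved in the Appendix.

\begin{lemma}\label{lem:join}
If $\iota(Q)\le2$, there are concurrent faces $G_1,G_2$ of $Q$ and an affine function $\chi$ that vanishes on $G_1\cup G_2$ but not on the smallest face $G$ containing both.
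\end{lemma}

\begin{proposition}\label{prop:fail}
If $P$ is not a product of simplices and $\iota(Q)\le2$, then the three-face condition fails.
\end{proposition}

\begin{proof}
Choose faces $F_1,F_2$ of $P$ and a point $x^*\in(\aff F_1\cap\aff F_2)\setminus\aff(F_1\cap F_2)$. Let $\psi$ be affine with $\psi=0$ on $F_1\cap F_2$ and $\psi(x^*)=1$. Take $G_1,G_2,G,\chi$ from Lemma~\ref{lem:join}. Put $s_q=\sum_{i\in T(F_q)}a_i$, $t_q=\sum_{j\in T(G_q)}b_j$ and
\[
f(x,y)=s_1(x)t_2(y)+s_2(x)t_1(y)+\theta\,\psi(x)\chi(y).
\]
At a pair of vertices where $s_1t_2+s_2t_1=0$, either $s_1=s_2=0$, so that $\psi=0$, or some $t_q=0$, so that $\chi=0$. For small $\theta>0$, $f$ is therefore nonnegative at all pairs of vertices, and $f\in\cN$. It vanishes on the concurrent faces $F_1\times G_1$ and $F_2\times G_2$.

Suppose $a_ib_j$ vanishes on both faces. Then either $a_i$ vanishes on $F_1$ or $F_2$, and hence at $x^*$, or $b_j$ vanishes on $G_1$ and $G_2$, and hence on $G$. So $a_ib_j$ vanishes on $\{x^*\}\times G$. But $f(x^*,\cdot)=\theta\chi$ does not vanish on $G$.
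\end{proof}

\begin{example}\label{ex:pyramid}
Write $s=x_1+x_2$ and consider the trapezoid and the pyramid
\[
P=\{x\in\R^2_+\mid1\le s\le2\},\qquad Q=\{y\in\R^3\mid y_1\pm y_3\ge0,\ y_2\pm y_3\ge0,\ y_1+y_2\le1\}.
\]
The function $f=x_1y_1+x_2y_2+y_3$ is in $\cN$, because
\[
2sf=(s+1)\bigl[x_1(y_1+y_3)+x_2(y_2+y_3)\bigr]+(s-1)\bigl[x_1(y_1-y_3)+x_2(y_2-y_3)\bigr]\in H_3 .
\]
It vanishes at $((0,\frac32),(\frac12,0,0))$ and at $((\frac32,0),(0,\frac12,0))$. If $f\in H_k$, every product used must contain one of $x_1,\,y_2\pm y_3$ and one of $x_2,\,y_1\pm y_3$. Setting $x=0$ then writes $y_3$ as a sum of terms that vanish to second order at $y=0$, which is impossible.

Handelman \cite{H12} states that order unit cancellation holds on every polytope. In our notation, this says that if $u$ is strictly positive on $P\times Q$ and $uf\in\bigcup_kH_k$, then $f\in\bigcup_kH_k$. With Wachspress coordinates, it would give termination whenever $P$ is simple. Taking $u=s$ above shows that cancellation does not hold in that generality, and we do not use it.
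\end{example}

\section{Signed certificates}\label{sec:signed}

A product factor is \emph{tight} for $f\in\cN$ if it vanishes at every zero of $f$ in $P\times Q$. A \emph{signed certificate} for $f$ is an identity $f=\sum_gc_g\,g$ with real $c_g$ and tight product factors $g$ of degree at most $M$. We construct one by passing from three concurrent faces to any number of them, and then patching.

\begin{lemma}\label{lem:glue}
Let $\iota(Q)\ge3$, and let $G_q$, $q\in\cI$, be concurrent faces of $Q$.
\begin{enumerate}
\item[(i)] An affine function that vanishes on every $G_q$ is a linear combination of those $b_j$, $0\le j\le m_y$, that vanish on every $G_q$.
\item[(ii)] Let $\phi^q$, $q\in\cI$, be affine functions. Suppose that, for any three indices, not necessarily distinct, one affine function agrees with $\phi^q$ on $G_q$ for each of them. Then one affine function does so for all $q\in\cI$.
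\end{enumerate}
\end{lemma}

\begin{proof}
The case $\cI=\emptyset$ is trivial. Write $T_q=T(G_q)$ and $\beta\cdot b=\sum_{j\ge1}\beta_jb_j$. An affine function vanishes on $G_q$ exactly when it equals $\beta\cdot b$ with $\beta$ supported in $T_q$. Since $\iota(Q)\ge3$, the map $\beta\mapsto\beta\cdot b$ is injective on the vectors supported in $T_p\cup T_q$.

(i) The vectors that represent the function for $G_p$ and for $G_q$ coincide by injectivity. Their support therefore lies in $\bigcap_qT_q$.

(ii) Fix $o\in\cI$. Let $\phi$ be a common extension for the indices $p,q,o$, and write $\phi^l-\phi=\beta^l\cdot b$ with $\beta^l$ supported in $T_l$, for $l=p,q,o$. Then $\gamma^{pq}=\beta^p-\beta^q$ is the unique vector supported in $T_p\cup T_q$ with $\phi^p-\phi^q=\gamma^{pq}\cdot b$. In particular it depends only on $p$ and $q$, and $\gamma^{pq}=\gamma^{po}-\gamma^{qo}$.

Consequently, for each $j$, the entry $\gamma^{qo}_j$ has the same value $\bar\gamma_j$ for all $q$ with $j\notin T_q$. Put $\bar\gamma_j=0$ if there is no such $q$. Then $\gamma^{qo}-\bar\gamma$ is supported in $T_q$. Hence the function $\phi^o+\bar\gamma\cdot b=\phi^q-(\gamma^{qo}-\bar\gamma)\cdot b$ agrees with $\phi^q$ on $G_q$ for every $q$.
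\end{proof}

\begin{lemma}\label{lem:local}
Let $\iota(P),\iota(Q)\ge3$, and assume that $\iota(P)\ge4$ or that the three-face condition holds. If $f\in\cN$ vanishes on concurrent faces $F_q\times G_q$, $q\in\cI$, then $f$ is a linear combination of bilinear factors that vanish on all these faces.
\end{lemma}

\begin{proof}
Since $P$ is simple, for $y\in\aff G_q$ we can write $f(\cdot,y)=\sum_{i\in T(F_q)}\phi_i^q(y)a_i$ with unique coefficients. They are affine in $y$. Extend them affinely to $\R^{n_y}$, and put $\phi_i^q=0$ for $i\in\{0,\dots,m\}\setminus T(F_q)$.

We claim that for every $\mathcal J\subseteq\cI$ with $|\mathcal J|\le3$ there are affine functions $\phi_i$ such that
\begin{equation}\label{eq:form}
f=\sum_{i=0}^ma_i\phi_i,\qquad \phi_i=0\text{ on }G_q\text{ whenever }q\in\mathcal J\text{ and }i\notin T(F_q).
\end{equation}
Under the three-face condition, collect the bilinear factors according to $i$. If instead $\iota(P)\ge4$, the functions $a_i$ with $i\in\bigcup_{q\in\mathcal J}T(F_q)$ are independent. Extend them by members of $\{a_0,\dots,a_m\}$ to a basis of the affine functions, and expand $f(\cdot,y)$ in this basis. This proves the claim.

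By uniqueness, \eqref{eq:form} gives $\phi_i=\phi_i^q$ on $G_q$ for $q\in\mathcal J$. Lemma~\ref{lem:glue}(ii) now provides, for each $i$, an affine $\bar\phi_i$ that equals $\phi_i^q$ on $G_q$ for all $q\in\cI$. The remainder $f-\sum_ia_i\bar\phi_i$ vanishes on $\R^n\times G_q$ for all $q$. Its coefficients in a basis chosen from $a_0,\dots,a_m$ therefore vanish on every $G_q$. Adding them to the $\bar\phi_i$ gives \eqref{eq:form} with $\mathcal J=\cI$. Finally, apply Lemma~\ref{lem:glue}(i) to each $\phi_i$ and the faces $G_q$ with $i\notin T(F_q)$.
\end{proof}

\begin{proposition}\label{prop:signed}
Under the hypotheses of Lemma~\ref{lem:local}, every $f\in\cN$ has a signed certificate. If the data and $f$ are rational, then $\log\sum_g|c_g|$ can be bounded above by a polynomial in their encoding length.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:basic}, applied to $P$ and to $Q$, gives $1=\sum c_{S,S'}a^Sb^{S'}$ over pairs of basic sets. Fix such a pair. Consider the faces of $P\times Q$ on which $f$ vanishes and whose affine hulls contain $(u_S,u_{S'})$. By Lemma~\ref{lem:local}, $f$ is a combination of bilinear factors $a_ib_j$ that vanish on all of them.

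Each resulting product $a^Sb^{S'}a_ib_j$ has degree at most $(m-n)+(m_y-n_y)+2\le M$. To see that it is tight, let $(x,y)\in P\times Q$ be a zero of $f$ with $a^S(x)b^{S'}(y)>0$. Then $T(x)\cap S=T(y)\cap S'=\emptyset$. So the affine hull of the smallest face containing $(x,y)$ contains $(u_S,u_{S'})$, and $a_i(x)b_j(y)=0$. Summing over $(S,S')$ with the weights $c_{S,S'}$ gives the certificate.

For the size bound, recall that a consistent rational linear system has a solution of polynomial encoding length \cite{Sch}. Each step in the proof of Lemma~\ref{lem:basic} solves a system of polynomial size, and there are at most $M$ rounds. Each expression of $f$ in a prescribed set of bilinear factors also solves such a system.
\end{proof}

\section{Nonnegative certificates and the level of termination}\label{sec:walk}

We now approximate $f$ by an element of $H_k$ that dominates every tight product factor, with an error that is a small combination of tight product factors. This plan follows the order-unit method of \cite{BSS}. We carry it out constructively in order to bound the degree.

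Write $p\preceq_kq$ if $q-p\in H_k$. Since $H_kH_l\subseteq H_{k+l}$, such an inequality can be multiplied by an element of $H_l$. By Farkas' lemma, an affine function that is nonnegative on $P\times Q$ lies in $H_1$. In particular $a_i,b_j\preceq_11$. Hence $g\preceq_kg'$ whenever $g$ is a product factor of degree at most $k$ and $g'$ is obtained from it by deleting factors.

\paragraph{A walk on the vertices:} Let $P$ be simple and put $\tau=1/(2M\kappa)$. For a vertex $v$ and $i\in T(v)$, let $v^i$ be the neighbor of $v$ along the edge that leaves facet $i$. For all other $i\in\{0,\dots,m\}$ put $v^i=v$. Then $1/\kappa\le a_i(v^i)\le1$. Define
\[
p^v_i(x)=\frac{\tau\,a_i(x)}{a_i(v^i)}\quad(i\in[m]),\qquad p^v_0=1-\sum_{i=1}^mp^v_i .
\]
On $P$ we have $p_0^v\ge\frac12$. Thus, for every affine function $\phi$,
\begin{equation}\label{eq:step}
p_i^v\succeq_1\tau a_i\quad(0\le i\le m),\qquad\sum_{i=0}^mp_i^v(x)\phi(v^i)=(1-\tau)\phi(v)+\tau\phi(x).
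\end{equation}
The identity is immediate for $\phi=1$ and for $\phi=a_j$ with $j\in T(v)$, and these functions form a basis. It is the expansion of $x-v$ along the edges at $v$, which also underlies linear precision of Wachspress coordinates \cite{WSHD}.

Fix $r\ge1$ and let $\eps=(1-\tau)^r$. A word $\omega\in\{0,\dots,m\}^r$ defines a path $v_0=v$, $v_t=(v_{t-1})^{\omega_t}$. Denote its endpoint by $v^\omega$ and its weight by $\pi^v_\omega=\prod_tp^{v_{t-1}}_{\omega_t}\in H_r$. Iterating \eqref{eq:step} gives
\begin{equation}\label{eq:mean}
\sum_\omega\pi^v_\omega(x)\,\phi(v^\omega)=\eps\phi(v)+(1-\eps)\phi(x).
\end{equation}
In particular, the weights sum to $1$.

\begin{lemma}\label{lem:unity}
There are polynomials $h_v$ and $e$ in $x$ such that
\[
1=\sum_va^{S_v}h_v+e,\qquad a^{S_v}h_v\in H_r,\qquad0\preceq_rh_v\preceq_rr^m,\qquad0\preceq_re\preceq_rm\kappa\eps .
\]
\end{lemma}

\begin{proof}
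Fix a starting vertex $u$. Call $\omega$ good if it contains every letter of $S_{u^\omega}$. The weight of a good word ending at $v$ is divisible by $a^{S_v}$. Let $a^{S_v}h_v$ be the total weight of these words, and let $e$ be the total weight of the words that are not good.

Fix $i\in[m]$. Taking $\phi=a_i$ in \eqref{eq:step} and removing the term with index $i$ gives $\sum_{j\ne i}p^v_j\,a_i(v^j)=(1-\tau)a_i(v)$ for every vertex $v$. Hence
\[
\sum_{\omega\text{ without the letter }i}\pi^u_\omega\,a_i(u^\omega)=\eps\,a_i(u).
\]
A word that is not good omits some letter $i$ with $a_i(u^\omega)\ge1/\kappa$. Summing over $i$ gives $e\preceq_rm\kappa\eps$.

To bound $h_v$, assign distinct positions to the letters of $S_v$, which can be done in at most $r^m$ ways. For a word with these letters in these positions, $\pi^u_\omega/a^{S_v}$ is a constant in $(0,1]$ times the product of the factors at the other positions. The latter products sum to $1$ over all such words, as one sees by summing from the last position backwards. Every good word ending at $v$ is counted at least once.
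\end{proof}

Suppose that $Q$ is also simple. At a pair of vertices $z=(v,w)$ the active constraints are affine coordinates, so a bi-affine $f$ has a unique expansion
\begin{equation}\label{eq:coord}
f=\sum_{i\in T(v)\cup\{0\}}\ \sum_{j\in T(w)\cup\{0\}}c^z_{ij}\,a_ib_j .
\end{equation}

\begin{proposition}\label{prop:signs}
Let $P$ and $Q$ be simple, and let $0\ne f\in\cN$ have a signed certificate $f=\sum_gc_gg$. Let $\delta$ be the least positive value of $f$ at a pair of vertices. Let $\Gamma$ bound $\sum_g|c_g|$ and every sum $\sum_{i,j}|c^z_{ij}|$. Then $f\in H_k$ for some
\[
k=O\bigl(M\kappa\,[\,M\log(M\kappa)+\log(\Gamma/\delta)\,]\bigr).
\]
\end{proposition}

\begin{proof}
Put $K=2/(\delta\tau^2)$ and $k=4r+M$, where
\[
r=\Bigl\lceil\tfrac2\tau\bigl(\log(2M\kappa K\Gamma)+M\log(4M/\tau)\bigr)\Bigr\rceil .
\]
Since $\eps\le\exp(-\tau r)$ and $M\log(2r)\le\tau r/2+M\log(4M/\tau)$, we have
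\begin{equation}\label{eq:small}
\eps K\Gamma\bigl(M\kappa+2(2r)^M\bigr)\le1 .
\end{equation}
As $\Gamma\ge\max_{P\times Q}f\ge\delta$, this also gives $M\kappa\eps\le\frac12$.

\emph{The approximation.} Apply Lemma~\ref{lem:unity} to $P$ and $Q$, with remainders $e$ and $e'$. For $z=(v,w)$ put $g_z=a^{S_v}b^{S_w}$ and $h_z=h_vh_w$, and let $\bar e=e+(1-e)e'$. Then
\begin{equation}\label{eq:unity}
1=\sum_zg_zh_z+\bar e,\qquad g_zh_z\in H_{2r},\qquad0\preceq_{2r}h_z\preceq_{2r}r^M,\qquad0\preceq_{2r}\bar e\preceq_{2r}M\kappa\eps .
\end{equation}
Using the walks on both polytopes, define
\[
\Phi_z=\sum_{\omega,\omega'}\pi^v_\omega(x)\,\pi^w_{\omega'}(y)\,f(v^\omega,w^{\omega'})\in H_{2r},\qquad\Phi=\sum_zg_zh_z\Phi_z\in H_{4r}.
\]

\emph{Domination.} We claim that
\begin{equation}\label{eq:dom}
g\preceq_kK\Phi\qquad\text{for every tight product factor $g$ of degree at most $M$.}
\end{equation}
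Let $I$ consist of $0$ and the indices $i$ for which $a_i$ occurs in $g$. Define $J$ likewise for the $b_j$. Given any pair of vertices $(v,w)$, let $\bar x$ be the average of the $v^i$, $i\in I$, and $\bar y$ the average of the $w^j$, $j\in J$. Then $g(\bar x,\bar y)>0$, so $f(\bar x,\bar y)>0$ by tightness. Hence $f(v^{i},w^{j})\ge\delta$ for some $i\in I$ and $j\in J$. By \eqref{eq:step},
\[
\sum_{i',j'}p^v_{i'}\,p^w_{j'}\,f(v^{i'},w^{j'})\ \succeq_2\ \delta\tau^2a_ib_j\ \succeq_M\ \delta\tau^2g .
\]
Apply this to the last step of the two walks. The weights of the earlier steps sum to $1$, so $\Phi_z\succeq_{2r+M}\delta\tau^2g$ for every $z$. By \eqref{eq:unity}, $\Phi\succeq_k\delta\tau^2(1-\bar e)g\succeq_k\frac12\delta\tau^2g$. This proves \eqref{eq:dom}.

\emph{The error.} By \eqref{eq:mean}, $\Phi_z$ is obtained from \eqref{eq:coord} by multiplying each term of degree $d\le2$ by $(1-\eps)^d$. Hence
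\begin{equation}\label{eq:err}
f-\Phi=\bar ef+\sum_zg_zh_z(f-\Phi_z)=\sum_gc_g\,\bar e\,g+\sum_z\sum_{i,j}\eps_{ij}\,c^z_{ij}\,h_z\,g_za_ib_j,
\end{equation}
where $0\le\eps_{ij}\le2\eps$.

Each product $g_za_ib_j$ is square-free, so it has degree at most $M$. It is tight if $c^z_{ij}\ne0$. Indeed, let $(x,y)\in P\times Q$ be a zero of $f$ with $g_z(x,y)>0$. Then $T(x)\subseteq T(v)$ and $T(y)\subseteq T(w)$, and $f$ vanishes identically when the coordinates indexed by $T(x)$ and $T(y)$ are set to zero. So each nonzero term of \eqref{eq:coord} contains one of these coordinates and vanishes at $(x,y)$.

We may therefore bound each term of \eqref{eq:err} from below using \eqref{eq:unity} and \eqref{eq:dom}. There are at most $2^M$ pairs $z$, so
\[
f-\Phi\ \succeq_k\ -\eps K\Gamma\bigl(M\kappa+2(2r)^M\bigr)\Phi\ \succeq_k\ -\Phi
\]
by \eqref{eq:small}. Thus $f\in H_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rlt}]
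The case where $P$ is a product of simplices is known \cite{AMP,T}. There are then $m-n$ simplices, and the products $\lambda_v\in H_{m-n}$ of their barycentric coordinates give $f=\sum_v\lambda_v(x)f(v,y)\in H_{m-n+1}$ for all $f\in\cN$. The same argument applies to $Q$. With Lemma~\ref{lem:nec}, this proves the theorem in these cases. Assume now that neither polytope is a product of simplices.

(a) Necessity is Lemma~\ref{lem:nec}. If the three-face condition holds, Proposition~\ref{prop:fail} and its symmetric version give $\iota(P),\iota(Q)\ge3$. In particular, both polytopes are simple. By Propositions~\ref{prop:signed} and~\ref{prop:signs}, each of the finitely many facet inequalities of $\cB$ lies in some $H_k$. Now use \eqref{eq:dual}.

(b) The vertices of $\cB$ have the form $(v,w,vw^\intercal)$ with $v$ and $w$ vertices. They have encoding length $L^{O(1)}$, and hence so do suitably scaled facet inequalities $f$ \cite[Chapter 10]{Sch}. The same holds for $\kappa$, $\delta$ and the $c^z_{ij}$. With Proposition~\ref{prop:signed} we obtain $\log(\Gamma/\delta)\le L^{O(1)}$, uniformly over the facets. Proposition~\ref{prop:signs} gives the bound.

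(c) If $\iota(Q)\le2$, use Proposition~\ref{prop:fail} and (a). If $\iota(Q)\ge3$ and $\iota(P)\ge4$, Lemma~\ref{lem:local} gives the three-face condition.
\end{proof}

The factor $\kappa$ in the level bound is necessary. For an integer $\kappa\ge2$, the trapezoid $P_\kappa=\{x\in\R_+^2\mid1\le x_1+x_2\le\kappa\}$ has slack ratio $\kappa$ and encoding length $O(\log\kappa)$.

\begin{theorem}\label{thm:lower}
For $P=Q=P_\kappa$, the first level at which RLT gives $\cB$ is $\Omega(\kappa)$ and at most $\kappa(\log\kappa)^{O(1)}$ as $\kappa\to\infty$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:rlt}. For the lower bound, put $s=x_1+x_2$ and rescale the constraints as $(a_1,a_2,a_3,a_4)=(x_1,\,x_2,\,s-1,\,1-s/\kappa)$. Define $b_1,\dots,b_4$ likewise. With $\rho=\kappa/(\kappa-1)$, consider the following form of the Clauser--Horne inequality \cite{CH}:
\[
f_\kappa=\rho\,(a_1b_3+a_3b_1)+\rho^2a_4b_4-a_1b_1 .
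\]
At a vertex, $a_1\in\{0,s\}$ and $\{\rho a_3,\rho a_4\}=\{0,s\}$. So at a pair of vertices with $a_1b_1\ne0$, one of the three nonnegative terms equals $a_1b_1$. Thus $f_\kappa\in\cN$. As $\kappa\to\infty$, its coefficients converge to those of $f_\infty=a_1b_3+a_3b_1+1-a_1b_1$.

If the lower bound fails, then along some sequence $f_\kappa=\sum c_{\alpha\beta}a^\alpha b^\beta$ with $c_{\alpha\beta}\ge0$, degree at most $k$, and $R=\kappa/(4k)\to\infty$. On $[0,R]^4$ we have $a_4^{\alpha_4}b_4^{\beta_4}\ge(1-\frac1{2k})^k\ge\frac12$. Evaluating at $x=y=(1,1)$ gives $\sum c_{\alpha\beta}=O(1)$. Evaluating at $x=(R,R)$, $y=(1,1)$ gives $\sum c_{\alpha\beta}R^{\alpha_1+\alpha_2+\alpha_3}=O(R)$. Hence the coefficients with $\alpha_1+\alpha_2+\alpha_3\ge2$ sum to $O(1/R)$. The same holds for $\beta$.

Let $D=\{x\in[0,1]^2\mid s\ge1\}$. On $D\times D$ all constraints take values in $[0,1]$, and $a_4^{\alpha_4}b_4^{\beta_4}\ge(1-2/\kappa)^k\to1$. Passing to a subsequence gives $f_\infty=\sum_{i,j=0}^3c_{ij}a_ib_j$ with $c_{ij}\ge0$, on $D\times D$ and hence identically.

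Let $\ell$ be the linear functional that equals $1$ on $x_1$, $y_1$, $x_1y_1$ and $x_2y_2$, and $0$ on all other monomials. Then $\ell(a_ib_j)\in\{0,1\}$ for $0\le i,j\le3$, whereas $\ell(f_\infty)=-1$. This is a contradiction.
\end{proof}

\section{Conclusions}

Barycentric coordinates on a general polytope require denominators, but a finite hierarchy does not. Equations valid at the vertices give an exact hierarchy of degree $m-n$ for every concavo-convex program. For disjoint bilinear programs, the ordinary RLT gives the convex hull exactly under the three-face condition. Its level must then depend on the numerical data, even in the plane, whereas the level in Theorem~\ref{thm:cxp} does not.

The exact relaxations are of exponential size in general, and we have not studied their computational performance. It would also be useful to have a more geometric form of the three-face condition when $\iota(P)=\iota(Q)=3$.

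\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:sharp}}
Take an $n$-polytope $P$ with $m$ facets and $0$ in its interior. Perturb it so that any $n$ facet normals are independent and no $n+1$ facet hyperplanes meet. Then $P$ is simple, and no set of size less than $m-n$ is null. Let $f=1-x^\intercal y$ and $C=\{y\mid v^\intercal y\le1\text{ for all vertices }v\}$, so that $\check f\ge0$. Fix $1\le k<m-n$.

Suppose that $f=\sum_vh_v(x)(1-v^\intercal y)$, where each $h_v$ is a nonnegative combination of products $a^S$ with $|S|\le k$. Then $\sum_vh_v=1$ and $\sum_vh_v(x)v=x$. So $h_v(v)=1$, and $h_v$ vanishes on the $m-n$ facets that miss $v$. It is therefore nonzero and divisible by $a^{S_v}$, which contradicts $k<m-n$.

The constant $1$ is a convex combination of the functions $1-v^\intercal y$. By Farkas' lemma there is thus a linear functional $\ell$ with $\ell(1)=1$ and $\ell(f)<0$ that is nonnegative on $a^S$ and $a^S(1-v^\intercal y)$ for all $v$ and $|S|\le k$. The map $\cL(p)=\bigl(\ell(p),\,\ell(py),\,(\ell(p);-\ell(py))\bigr)$ is feasible in \eqref{eq:hier} at $(\ell(x),\ell(y))\in P\times C$. Its objective value is $\ell(f)<0$. \qed

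\subsection{Proof of Lemma~\ref{lem:join}}
Suppose first that $\iota(Q)=2$, so that $Q$ is simple. Take concurrent faces $G_1,G_2$ and a nontrivial relation $\sum_{j\in T_1\cup T_2}\gamma_jb_j=0$, where $T_q=T(G_q)$. The function
\[
\chi=\sum_{j\in T_1}\gamma_jb_j=-\sum_{j\in T_2\setminus T_1}\gamma_jb_j
\]
vanishes on $G_1\cup G_2$. Since the $b_j$ with $j\in T_1$ are independent, $\gamma$ is nonzero on $T_2\setminus T_1$. Since the $b_j$ with $j\in T_2$ are independent, $\chi$ is not spanned by the $b_j$ with $j\in T_1\cap T_2=T(G)$. Hence $\chi$ does not vanish on $G$.

Now suppose that $\iota(Q)=1$, and let $w$ be a vertex with more than $n_y$ edges. Faces through $w$ are concurrent. If the lemma fails, then any two of them affinely span the smallest face containing both. By induction, any set of edges at $w$ affinely spans the smallest face containing it.

Take a minimal linear dependence among the edge directions at $w$. After positive scaling it reads $\sum_{j\in J^+}d_j=\sum_{j\in J^-}d_j$ with disjoint $J^+$ and $J^-$. Both sets have at least two elements, since the $d_j$ are distinct extreme rays of a pointed cone. The smallest face containing the edges in $J^+$ also contains those in $J^-$. So each $d_j$ with $j\in J^-$ is spanned by the directions in $J^+$, which contradicts minimality. \qed

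\end{document}
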